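\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rmrk}{Remark}
\newcommand{\x}{{\bf x}}
\newcommand{\z}{{\bf z}}
\newcommand{\w}{{\bf w}}
\newcommand{\bv}{{\bf v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\def\trans{^{\rm T}}

\title{Beyond Plug-in: Minimax Rates for Classification\\ with Log-Bivariate Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparse log-bivariate density classifier of Tenzer et al.\ is a linear SVM whose features are estimated univariate and bivariate log-densities. With $d$ variables, $n$ samples, coefficients of norm at most $B$ and $\beta$-H\"older marginals, their main theorem bounds its excess hinge risk over the SVM built on the true densities by $Bd\,n^{-\beta/(2\beta+2)}$, up to logarithms. We prove that this order is unavoidable for that classifier, and that a convex modification of it is polynomially faster. The modification lets the SVM correct the estimated log-densities at several resolutions, and needs no sample splitting. For $\beta>1$ the density estimation error is squared, and the excess risk is of order
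\[
d\sqrt{\ln(1+B)/n}+d\min\big\{B\,n^{-\beta/(\beta+1)},\ B^{1/\beta}n^{-1/2}\big\}.
\]
For $\beta<1$ it is of order $Bd\,n^{-\beta/2}$. Lower bounds valid for all learning rules show that these rates are minimax up to logarithmic factors, jointly in $n$, $d\ge5$ and $B\ge 3$. For $\beta>1$ and bounded $B\ge1$, the minimax rate is exactly $\min\{1,d/\sqrt n\}$.
\end{abstract}

\section{Introduction}

Suppose that a label $y\in\{-1,+1\}$ is to be predicted from a vector $\x\in[0,1]^d$, and that $n$ independent labeled examples are available. Unless $d$ is very small, the two class-conditional densities cannot be estimated accurately. Their one- and two-dimensional marginals can be, and it is natural to build a classifier from these. Naive Bayes and its tree-augmented version \citep{FGG} do so by adding log-marginals with integer weights.

More flexible methods learn the weights from the data. \citet{Fan} ran a penalized logistic regression on estimated univariate log-density ratios, and proved an oracle inequality when the two stages use separate samples. A related classifier was recently proposed by \citet{Terner}. The work closest to ours is that of \citet{Tenzer}, whose sparse log-bivariate density classifier (\texttt{SLB}) is a linear SVM on univariate and bivariate log-densities. Their main theorem compares its hinge risk with that of an oracle SVM that knows the true marginals. For $\beta$-H\"older marginals and coefficients of norm at most $B$, it gives an excess risk of order $Bd\,U_*$ up to logarithms, where
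\[
U_*:=n^{-\beta/(2\beta+2)}
\]
is the optimal rate for estimating a bivariate density. We know of no later improvement of this bound, and of no lower bound for the problem.

Since the oracle is defined through the true densities, one might expect $U_*$ to be the price of competing with it. We show that it is not. In Section~\ref{sec:method} we introduce the corrected log-bivariate density classifier (\texttt{CLB}), in which the SVM may adjust each estimated log-density by an amount comparable to its estimation error. In Section~\ref{sec:theory} we prove three results.

First, for \texttt{CLB} the term $Bd\,U_*$ is replaced by $Bd\,U_*^{1+\min\{\beta,1\}}$, with a logarithm at $\beta=1$ and a further gain for very large $B$ (Theorem~\ref{thm:upper}). In the generalization term, the factor $B\sqrt{\ln n}$ becomes $\sqrt{\ln(1+B)}$. Both stages may use the whole sample. Second, no learning rule improves on these rates by more than a logarithmic factor (Theorem~\ref{thm:lower}). Third, the correction is necessary: with any rate-optimal estimates computed separately for each marginal, \texttt{SLB} can have excess risk of order $Bd\,U_*$, however its coefficients are chosen (Theorem~\ref{thm:plugin}).

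As an illustration, take $\beta=2$. For fixed $B$ and $d$, the rate improves from $n^{-1/3}$ to $n^{-1/2}$. For $B\asymp\sqrt d$, which is the norm of the log-likelihood ratio coefficients of two trees of bounded degree, the earlier bound is small only when $n\gg d^{9/2}$. Ours is small when $n\gg d^{9/4}$, and this exponent is optimal for that radius.

Section~\ref{sec:background} contains the necessary background, and Section~\ref{sec:disc} lists some open questions. The proofs are collected in the appendix.

\section{Background}\label{sec:background}

Section~\ref{sec:slb} recalls the theorem that we improve. Section~\ref{sec:related} describes the earlier ideas on which our method draws.

\subsection{The Log-Bivariate Density SVM}\label{sec:slb}

For an index $a=(y,i,j)$ with $i\le j$, let $p_a=p_y(x_i,x_j)$ be the density of $(x_i,x_j)$ in class $y$. For $i=j$ this means the density of $x_i$. The oracle feature map $T_o(\x)$ lists the $d(d+1)$ values $T_a=\ln p_a$, followed by the constant $1$. Replacing each $p_a$ by an estimate $\widehat p_a$ gives the map $\widehat T$, with entries $\widehat T_a$.

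Let $\phi(t)=\max\{0,1-t\}$. The hinge risk of a score $f:[0,1]^d\to\mathbb R$ is $R_\phi(f)=\E\,\phi(yf(\x))$, and $\widehat R_\phi(f)$ is its average over the training sample. The misclassification rate of $\mathrm{sign}(f)$ is at most $R_\phi(f)$. For a radius $B$, define the oracle SVM and the excess risk by
\[
\w_\phi\in\mathop{\rm argmin}_{\|\w\|_2\le B}R_\phi(\w\trans T_o),\qquad
\cE(f):=R_\phi(f)-R_\phi(\w_\phi\trans T_o).
\]

\citet{Tenzer} compute $\widehat T$ from $n_0$ examples. On $n_1$ other examples, they choose $\widehat\w$ to minimize the empirical hinge risk of $\w\trans\widehat T$ over $\|\w\|_2\le B$. Their algorithm also screens pairs of variables, a step omitted from their analysis and from ours. They assume that $p_{\min}\le p_a\le p_{\max}$, that $\|\widehat p_a-p_a\|_\infty<U(n_0)$ with high probability, and that $E(n_0,d):=\E_\x\|\widehat T(\x)-T_o(\x)\|_2$ tends to zero. With $L=\max\{|\ln p_{\min}|,|\ln p_{\max}|\}$, their theorem states that with high probability
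\begin{equation}\label{eq:old}
\cE(\widehat\w\trans\widehat T)<B\Big(E(n_0,d)+\sqrt{d(d+1)\tfrac{\ln n_1}{n_1}}\,\big(2L+\tfrac{2}{p_{\min}}U(n_0)\big)\Big).
\end{equation}
Their example of a rate $U$ is the H\"older case. There, for $n_0\asymp n_1$, the first term dominates and is of order $Bd\,U_*$ up to logarithms.

\subsection{Discriminative Corrections and Additive Models}\label{sec:related}

Giving an SVM the directions in which a fitted generative model can be perturbed goes back to the Fisher kernel of \citet{JH} and to the tangent kernel of \citet{Tsuda}, both for parametric models. Our correction is a nonparametric relative of these. Second-order dependence on an estimated nuisance is also the subject of orthogonal statistical learning \citep{FS}. That theory uses a smooth, Neyman-orthogonal risk, which we do not have here.

One may instead ignore the densities and fit smooth additive components directly. See \citet{CZ} for additive kernel machines with a Lipschitz loss, and \citet{Abr} for classification under a sparse additive logistic model. Applied to pairwise components, standard Rademacher bounds give an excess risk of order $Bd\,n^{-\min\{\beta,1\}/2}$, with a logarithm at $\beta=1$. For bounded $B$, and for $\beta\le1$, our upper bound is of this order and the new content is its optimality. For $\beta>1$ and polynomially growing $B$, our upper bound is polynomially smaller than both this bound and Eq.~\eqref{eq:old}. Finally, we clip the fitted score, a device used by \citet{Bartlett} and developed for SVMs by \citet{SC}.

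\section{The Corrected Log-Bivariate Density Classifier}\label{sec:method}

The first term of Eq.~\eqref{eq:old} arises because $\w_\phi\trans T_o$ is not among the scores that \texttt{SLB} can output. We enlarge the set of scores until it nearly contains this function. The estimation error then costs only the \emph{complexity} of the added functions, which is much smaller than their size.

Fix $\beta>0$. On $[0,1]$ or $[0,1]^2$, let $V_k$ be the space of functions that, on each dyadic cell of side $2^{-k}$, are polynomials of degree less than $\beta$ in each variable. These spaces are nested. Let $\Pi_k$ be the $L^2$ projection onto $V_k$, and equip $V_k$ with its orthonormal basis of rescaled Legendre products. The vector $\Phi_k(\x)$ lists, for every index $a=(y,i,j)$, the values of all these basis functions at $(x_i,x_j)$.

Let $U\in[n^{-\beta/2},1]$ be a bound on the error of the density estimates. Let $k_0$ and $k_1$ be the least nonnegative integers with
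\[
2^{-k_0\beta}\le U,\qquad 2^{k_1}\ge\sqrt n,
\]
so that $k_0\le k_1$. Write $\overline T=\Pi_{k_0}\widehat T$, where the projection acts on each entry. \texttt{CLB} minimizes the empirical hinge risk over the scores
\begin{equation}\label{eq:class}
f=\w\trans\overline T+\sum_{k=k_0}^{k_1}\bv_k\trans\Phi_k,\qquad \|\w\|_2\le B,\quad \|\bv_k\|_2\le AB\,2^{-k\beta},
\end{equation}
where $A$ is the constant of Lemma~\ref{lem:approx} below. This is a convex program with $O(d^2n)$ variables. We write $[t]=\max\{-1,\min\{1,t\}\}$ for clipping, which preserves the predicted label and never increases the hinge loss. Algorithm~\ref{alg} summarizes the procedure.

\begin{algorithm}[t]
\caption{The Corrected Log-Bivariate Density Classifier (CLB)}\label{alg}
{\bf Input:} $n$ labeled examples, a radius $B$, and the parameters $\beta,U,A$.\\[2pt]
{\bf Step 1:} Estimate the univariate and bivariate densities of both classes.\\
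{\bf Step 2:} Project their logarithms onto $V_{k_0}$ to obtain $\overline T$.\\
{\bf Step 3:} Using all $n$ examples, find a minimizer $\widetilde f$ of $\widehat R_\phi$ over the set \eqref{eq:class}.\\[2pt]
{\bf Output:} The score $\widehat f=[\widetilde f\,]$ and the classifier $\mathrm{sign}(\widehat f)$.
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

We now bound the excess risk of \texttt{CLB} and show that the bound is essentially the best possible. Throughout, $n\ge3$, $d\ge2$ and $B\ge1$. We fix $\beta>0$, $H>1$ and $0<p_{\min}<1<p_{\max}$. The letters $c,C$ denote positive constants that depend only on these four numbers and may change from line to line. The same holds for the constants implicit in $\asymp$.

\subsection{Approximation of the Oracle Feature Map}

Let $\|g\|_{C^\beta}$ be the maximum of the sup norms of the partial derivatives of $g$ of orders $0,\dots,\lceil\beta\rceil-1$, and of the H\"older constants, with exponent $\beta-\lceil\beta\rceil+1$, of those of the highest order. We use two assumptions.

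\begin{assumption}\label{as:P}
Each class has probability at least $1/4$. For every $a$, we have $p_{\min}\le p_a\le p_{\max}$ and $\|p_a\|_{C^\beta}\le H$. The set of all such distributions is denoted by $\cP$.
\end{assumption}

\begin{assumption}\label{as:U}
The estimates $\widehat p_a$ take values in $[p_{\min}/2,2p_{\max}]$. With probability at least $1-\eta_0$, we have $\max_a\|\widehat p_a-p_a\|_{L^2}\le U$, where $n^{-\beta/2}\le U\le1$.
\end{assumption}

\begin{rmrk}
As in \citet{Tenzer}, only the marginals are restricted. We assume no graphical model, no margin condition and no regularity of the joint law. Assumption~\ref{as:U} needs only $L^2$ accuracy, and the estimates may depend on the training sample in any way. Smoothness is an explicit hypothesis here, whereas in Eq.~\eqref{eq:old} it enters through the rate $U(n_0)$.
\end{rmrk}

Call the estimates \emph{marginal} if each $\widehat p_y(x_i,x_j)$ is computed only from the labels and from coordinates $i$ and $j$ of the sample. The usual kernel and nearest-neighbor estimates are of this kind. The following fact is standard, and we include its proof for completeness.

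\begin{lemma}\label{lem:pilot}
If $n\ge C$ and $d\le\sqrt n$, there are marginal estimates that satisfy Assumption~\ref{as:U} for every $P\in\cP$, with $U=CU_*$ and $\eta_0=C/n$.
\end{lemma}

The next lemma shows that the set \eqref{eq:class} nearly contains the oracle score. Its first identity also places this random set inside a fixed one, which is what removes the need for sample splitting.

\begin{lemma}\label{lem:approx}
Let $P\in\cP$. There is a constant $A\ge 1$, depending only on $\beta,H,p_{\min},p_{\max}$, for which the following holds on the event of Assumption~\ref{as:U}. For every $\w$ there are vectors $\bv_{k_0},\dots,\bv_{k_1}$ with $\|\bv_k\|_2\le A\|\w\|_22^{-k\beta}$ such that
\[
\w\trans\Pi_{k_0}T_o=\w\trans\overline T+\bv_{k_0}\trans\Phi_{k_0},\qquad
\Big\|\w\trans T_o-\w\trans\overline T-\sum_{k=k_0}^{k_1}\bv_k\trans\Phi_k\Big\|_\infty\le C\|\w\|_2\,d\,n^{-\beta/2}.
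\]
\end{lemma}

\subsection{Convergence of the Corrected SVM to the Oracle Risk}

We first give a generalization bound for clipped scores with several blocks of features. Put $h(r)=\sqrt{\ln(1+r^2)}$. A block of small radius is charged linearly in its radius, and a block of large radius only logarithmically.

\begin{lemma}\label{lem:gen}
Let $\Psi_b$ be finitely many fixed feature maps, where $\Psi_b$ has dimension at most $s_b^2$ and $\sup_\x\|\Psi_b(\x)\|_2\le s_b$. Let $\cF=\{\sum_b\bv_b\trans\Psi_b:\|\bv_b\|_2\le r_b\}$. With probability at least $1-\eta$,
\[
\sup_{f\in\cF}\big(R_\phi([f])-\widehat R_\phi([f])\big)\le\frac{C}{\sqrt n}\Big(\sum_bs_b\,h(r_b)+\sqrt{\ln(1/\eta)}\Big).
\]
\end{lemma}

Combining the last two lemmas yields our improvement of Eq.~\eqref{eq:old}.

\begin{theorem}\label{thm:upper}
Let $\widehat f$ be the output of \texttt{CLB}, and define
\[
\Delta(U):=\begin{cases}
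\dfrac{d}{\sqrt n}\min\big\{B\,U^{1-1/\beta},\,B^{1/\beta}\big\},&\beta>1,\\[6pt]
Bd\,n^{-1/2}\ln n,&\beta=1,\\
Bd\,n^{-\beta/2},&\beta<1.
\end{cases}
\]
Under Assumptions~\ref{as:P} and~\ref{as:U}, for each $\eta\in(0,1)$, with probability at least $1-\eta_0-\eta$,
\[
\cE(\widehat f)\le C\bigg(\Delta(U)+d\sqrt{\frac{\ln(1+B)}{n}}+\sqrt{\frac{Bd\ln(2/\eta)}{n}}\bigg).
\]
Moreover, $\E\,\cE(\widehat f)\le C\big(\Delta(U)+d\sqrt{\ln(1+B)/n}\big)+2\eta_0$.
\end{theorem}

The term $\Delta(U)$ takes the place of $B\,E(n_0,d)$ in Eq.~\eqref{eq:old}. Since $n^{-1/2}=U_*^{1+1/\beta}$, we have $\Delta(U)\le Bd\,U^2$ whenever $\beta>1$ and $U\ge U_*$. The density estimation error is thus squared, although the hinge loss is not differentiable.

\begin{rmrk}\label{rem:noclip}
Clipping serves to improve the dependence on $B$. For $\beta>1$, the proof also shows that the unclipped score satisfies $\E\,\cE(\widetilde f)\le CBd\,(n^{-1/2}+\eta_0)$.
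\end{rmrk}

\subsection{Lower Bounds}

Define the minimax excess risk
\[
\cM:=\inf_{\widehat f}\ \sup_{P\in\cP}\ \E\,\cE(\widehat f),
\]
where the infimum is over all rules that map $n$ examples to a measurable score. The score need not be linear in any features. Set $r_n:=\min\{1,\ d/\sqrt n+\Delta_*\}$, where
\[
\Delta_*:=\begin{cases}d\min\big\{B\,n^{-\beta/(\beta+1)},\ B^{1/\beta}n^{-1/2}\big\},&\beta>1,\\ Bd\,n^{-\beta/2},&\beta\le1.\end{cases}
\]

\begin{theorem}\label{thm:lower}
{\rm(a)} For all $d\ge2$ and $B\ge1$, we have $\cM\ge c\min\{1,d/\sqrt n\}$.

{\rm(b)} For all $d\ge5$ and $B\ge3$, we have $\cM\ge c\,r_n/\ln^2n$.
\end{theorem}

Both parts use hypercubes of distributions, as in Assouad's method \citep{Tsybakov,Audibert}, but two obstacles are specific to this problem. The features are determined by the distribution, so they cannot be chosen separately from the labels. In addition, an unrestricted rule can amplify a weak signal and beat the oracle. For part (b) we overcome the first obstacle by hiding part of the signal from the marginals, using a region in which the oracle has zero loss. We overcome the second by biasing the labels slightly, so that the data almost never justify a score other than $+1$ where the signal lies.

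\begin{corollary}\label{cor}
For all $d\ge5$ and $B\ge3$,
\[
c\,r_n/\ln^2n\le\cM\le C\,r_n\ln n.
\]
If $\beta>1$, $d\ge2$ and $1\le B\le B_0$, then $\cM$ is of exact order $\min\{1,d/\sqrt n\}$, with constants that also depend on $B_0$.
\end{corollary}

For $\beta>1$ there are therefore three regimes. Up to logarithms and truncation at $1$, the rate is $d/\sqrt n$ for $B\le n^{(\beta-1)/(2\beta+2)}$, it is $Bd\,U_*^2$ from there up to $B=1/U_*$, and it is $B^{1/\beta}d/\sqrt n$ beyond. Our last result shows that these rates could not have been reached by a sharper analysis of \texttt{SLB} with rate-optimal density estimates.

\begin{theorem}\label{thm:plugin}
Let $n\ge C$, $5\le d\le n^{1/(2\beta+2)}$, $B\ge3$ and $Bd\,U_*\le1$. Consider any marginal estimates that satisfy Assumption~\ref{as:U} for every $P\in\cP$, with $\eta_0\le1/64$ and $U=\Gamma U_*$ for some $1\le\Gamma\le\ln n$. Then there is $P\in\cP$ under which, with probability at least $1/32$,
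\[
\min_{\|\w\|_2\le B}\cE(\w\trans\widehat T)\ge c\,\Gamma^{-\beta}Bd\,U_*.
\]
\end{theorem}

\section{Discussion}\label{sec:disc}

We have determined, up to logarithms, the cost of competing with the oracle log-bivariate SVM. It is polynomially smaller than the cost of estimating the oracle's features. The bound of \citet{Tenzer} is tight for their plug-in classifier, and the loss comes from fixing the density estimates before the SVM is trained.

Several questions remain. A logarithmic gap separates our bounds when $B$ grows or $\beta\le1$, and Theorem~\ref{thm:lower}(b) does not cover $d<5$. The tuning of \texttt{CLB} uses $\beta$ and the constants of Assumption~\ref{as:P}, and we have not studied its empirical performance or its interaction with screening. Finally, our results concern the criterion of Eq.~\eqref{eq:old}. The excess misclassification risk under a correctly specified graphical model is a different quantity, and may have different rates.

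\appendix
\section{Proofs}

We use the inequalities of Hoeffding, Bernstein, McDiarmid and Pinsker \citep{BLM}, and symmetrization and contraction for Rademacher averages \citep[Chapter~26]{SSBD}.

\subsection{Upper Bounds}

Rescaling from a single cell shows that $\dim V_k\le C4^k$, that the squares of the basis functions sum to at most $C4^k$ at every point, and that $\|\Pi_kg\|_\infty\le C\|g\|_\infty$. Since $\Pi_k$ reproduces Taylor polynomials on each cell, we obtain
\begin{equation}\label{eq:basis}
\dim\Phi_k\le Cd^24^k,\qquad\|\Phi_k(\x)\|_2\le Cd\,2^k,\qquad\|g-\Pi_kg\|_\infty\le C2^{-k\beta}\|g\|_{C^\beta}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
Choose $k$ with $2^k\asymp n^{1/(2\beta+2)}$. Let $\widetilde p_a\in V_k$ have as coefficients the sample means of the basis functions within the class. Let $\widehat p_a$ be its truncation to $[p_{\min},p_{\max}]$, which can only reduce the error. With probability at least $1-2e^{-n/32}$, each class has at least $n/8$ examples. We condition on such labels.

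The bias $\|p_a-\Pi_kp_a\|_{L^2}$ is at most $CU_*$. The variable $W=\|\widetilde p_a-\Pi_kp_a\|_{L^2}$ is the supremum of the centered empirical process over the unit ball of $V_k$, and $\E W^2\le C4^k/n$. For such a supremum, with $n'$ examples and functions bounded by $b$ and of variance at most $s^2$, Bousquet's inequality \citep[Theorem~12.5]{BLM} gives
\[
W\le2\E W+C\big(s\sqrt{t/n'}+bt/n'\big)
\]
with probability at least $1-e^{-t}$. Here $b\le C2^k$ and $s^2\le p_{\max}$. For $t=2\ln n$ the right side is at most $CU_*$. A union bound over the $d(d+1)\le2n$ indices completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Assumption~\ref{as:P} gives $\|T_a\|_{C^\beta}\le C$. On the event of Assumption~\ref{as:U}, we also have $\|\widehat T_a-T_a\|_{L^2}\le2U/p_{\min}\le C2^{-k_0\beta}$. Define elements of $V_k$ by
\[
g_{a,k_0}=\Pi_{k_0}(T_a-\widehat T_a),\qquad g_{a,k}=(\Pi_k-\Pi_{k-1})T_a\quad(k_0<k\le k_1).
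\]
By Eq.~\eqref{eq:basis}, $\|g_{a,k}\|_{L^2}\le A2^{-k\beta}$ for a suitable $A$. Let $\bv_k$ list the basis coefficients of the functions $w_ag_{a,k}$. Then $\|\bv_k\|_2^2=\sum_aw_a^2\|g_{a,k}\|_{L^2}^2\le A^2\|\w\|_2^24^{-k\beta}$, and the first identity holds by construction. The sum over $k$ telescopes and leaves the remainder $\sum_aw_a(T_a-\Pi_{k_1}T_a)$. By Cauchy--Schwarz, this is at most $C\|\w\|_2\,d\,2^{-k_1\beta}$ in absolute value.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gen}]
If $r_b>1$, cover the $b$th ball by at most $(3r_b)^{s_b^2}$ unit balls. Taking products, $\cF$ is covered by $K$ translates of the class
\[
\cF_0=\Big\{\sum_b\bv_b\trans\Psi_b:\|\bv_b\|_2\le\min\{1,r_b\}\Big\},\qquad\text{where}\quad\sqrt{\ln K}\le C\sum_bs_bh(r_b).
\]
The Rademacher average of any translate of $\cF_0$ is at most $n^{-1/2}\sum_bs_b\min\{1,r_b\}$. The map $t\mapsto\phi([t])$ is $1$-Lipschitz with values in $[0,2]$. By symmetrization, contraction and McDiarmid's inequality, the supremum over one translate exceeds
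\[
\frac2{\sqrt n}\sum_bs_b\min\{1,r_b\}+\sqrt{\frac{2t}{n}}
\]
with probability at most $e^{-t}$. Take $t=\ln(K/\eta)$, apply a union bound, and use $\min\{1,r\}\le Ch(r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} and Remark~\ref{rem:noclip}]
Write $f_*=\w_\phi\trans T_o$, and consider the nonrandom class
\[
\cF=\Big\{\w\trans\Pi_{k_0}T_o+\sum_{k=k_0}^{k_1}\bv_k\trans\Phi_k:\ \|\w\|_2\le B,\ \|\bv_k\|_2\le2AB2^{-k\beta}\Big\}.
\]
Let $D=\sup_{f\in\cF}(R_\phi([f])-\widehat R_\phi([f]))$, which is nonnegative since $0\in\cF$. On the event of Assumption~\ref{as:U}, Lemma~\ref{lem:approx} shows that the set \eqref{eq:class} lies in $\cF$, and that it contains a score within $CBd\,n^{-\beta/2}$ of $f_*$ in sup norm. Hence, on this event,
\begin{equation}\label{eq:basic}
R_\phi(\widehat f)\le\widehat R_\phi(\widehat f)+D\le\widehat R_\phi(\widetilde f)+D\le\widehat R_\phi(f_*)+CBd\,n^{-\beta/2}+D.
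\end{equation}
We apply Lemma~\ref{lem:gen}, using Eq.~\eqref{eq:basis} and $h(2Ar)\le2Ah(r)$. With probability at least $1-\eta/2$,
\begin{equation}\label{eq:D}
D\le\frac{Cd}{\sqrt n}\big(h(B)+\Sigma\big)+C\sqrt{\frac{\ln(2/\eta)}n},\qquad\Sigma:=\sum_{k=k_0}^{k_1}2^kh(B2^{-k\beta}).
\end{equation}

Since $h(r)\le r$, the sum $\Sigma$ is at most $CBn^{(1-\beta)/2}$ for $\beta<1$, at most $CB\ln n$ for $\beta=1$, and at most $CB2^{-k_0(\beta-1)}\le CBU^{1-1/\beta}$ for $\beta>1$. In the last case, $h(r)\le Cr^{1/(2\beta)}$ also gives
\[
\Sigma\le C\sum_{2^k\le B^{1/\beta}}B^{1/(2\beta)}2^{k/2}+\sum_{2^k>B^{1/\beta}}B2^{-k(\beta-1)}\le CB^{1/\beta}.
\]
Thus $d\,\Sigma/\sqrt n\le C\Delta(U)$ in all cases.

Next we treat the remainder in Eq.~\eqref{eq:basic}. If $B>n^{\beta/2}$, then $\Delta(U)\ge1$ and the theorem follows from $\cE(\widehat f)\le2$. Otherwise $Bd\,n^{-\beta/2}\le\Delta(U)$. This is clear for $\beta\le1$. For $\beta>1$ it follows from $U\ge n^{-\beta/2}$ and $Bn^{-\beta/2}\le(Bn^{-\beta/2})^{1/\beta}$.

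The right side of Eq.~\eqref{eq:basic} is nonnegative, and $R_\phi(\widehat f)\le2$ always. Taking expectations, using $\E\widehat R_\phi(f_*)=R_\phi(f_*)$ and integrating the tail bound \eqref{eq:D}, we obtain the bound on $\E\,\cE(\widehat f)$.

The loss of $f_*$ lies in $[0,CBd]$ and has mean at most $R_\phi(0)=1$, so its variance is at most $CBd$. Put $t=Bd\ln(2/\eta)/n$. By Bernstein's inequality, $\widehat R_\phi(f_*)-R_\phi(f_*)\le C(\sqrt t+t)$ with probability at least $1-\eta/2$. We may assume $t\le1$, since otherwise the claim is trivial. This proves the high-probability bound.

For the remark, let $\beta>1$, so that $\sum_k2^{k(1-\beta)}\le C$. Then $\cF$ has Rademacher average at most $CBd/\sqrt n$, and $\|\widetilde f\|_\infty\le CBd$ always. Repeat Eq.~\eqref{eq:basic} without clipping, and bound the expected supremum by symmetrization and contraction.
\end{proof}

\subsection{The Parametric Lower Bound}

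In all the lower bounds, $\lambda>0$ is a sufficiently small constant. Coordinates not mentioned in a construction are uniform and independent of everything else. Since clipping never increases the risk, in bounding $\cM$ we consider only rules with $|\widehat f|\le1$. For these, $R_\phi(\widehat f)=1-\E[y\widehat f(\x)]$, where the expectation is over a new example.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $m$ be the largest power of two with $2m\le d$. We use two blocks of coordinates $(x_i)$ and $(x'_j)$, each indexed by a vector space $\mathbb G$ over $\mathbb F_2$ with $m$ elements. For a real function $g$ on $\mathbb G$ or $\mathbb G^2$, let $g^\sharp(\alpha)$ be the average over $i$ of $g(i)(-1)^{\alpha\cdot i}$. The Wiener norm $\|g\|_W=\sum_\alpha|g^\sharp(\alpha)|$ is submultiplicative.

\emph{A base distribution.} Let $\varepsilon_1,\varepsilon_2,\dots$ be independent functions, each uniform among the $2m$ functions $i\mapsto\pm(-1)^{\alpha\cdot i}$. Put $\upsilon=\sum_{l\ge1}2^{-l}\varepsilon_l$. The entries of $\upsilon$ are pairwise independent and uniform on $[-1,1]$. Moreover,
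\[
\|\upsilon\|_W\le1,\qquad\E\,\upsilon^\sharp(\alpha)^2\le\E|\upsilon^\sharp(\alpha)|\le1/m.
\]
Let $\upsilon'$ be an independent copy. Let $\mu_0$ be the law of $(x,x')=((1+\upsilon)/2,(1+\upsilon')/2)$, let $\mu_1$ be the law of its entrywise square root, and set $\mu=(1-\lambda)\mu_0+\lambda\mu_1$. Every bivariate marginal of $\mu$ has the log-density
\[
F(s,t)=\ln\big(1+\lambda(4st-1)\big).
\]
The Taylor coefficients of $\sqrt{1+t}$ have absolute sum $2$, so $\|x\|_W,\|x'\|_W\le\sqrt2$ almost surely under $\mu$. Expanding the logarithm, the function $(i,j)\mapsto F(x_i,x'_j)$ therefore has Wiener norm at most $-\ln(1-9\lambda)\le1$.

\emph{The hypercube.} For $\sigma\in\{\pm1\}^{\mathbb G^2}$ put $w=\sigma^\sharp$. Then $\sum w_{ij}^2=1$, and $\sum w_{ij}g(i,j)=\sum\sigma_{\alpha\alpha'}g^\sharp(\alpha,\alpha')$ for every $g$. Consequently the functions
\[
\xi=\sum_{i,j}w_{ij}\upsilon_i\upsilon'_j=\sum_{\alpha,\alpha'}\sigma_{\alpha\alpha'}\,\upsilon^\sharp(\alpha)\,(\upsilon')^\sharp(\alpha'),\qquad f_\sigma=\sum_{i,j}w_{ij}F(x_i,x'_j)
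\]
are bounded by $1$ almost surely under $\mu_0$ and $\mu$, respectively. For $0<\delta\le\lambda$, let $P_\sigma$ have equally likely classes, with law $\mu$ in class $-1$ and $\mu+\delta\xi\mu_0$ in class $+1$. By pairwise independence, the perturbation adds $\delta w_{ij}(2x_i-1)(2x'_j-1)$ to the density of $(x_i,x'_j)$, and changes no other univariate or bivariate marginal. Hence $P_\sigma\in\cP$.

Every $f$ bounded by $1$ has risk $1-\frac\delta2\int\xi f\,d\mu_0$. The score $f_\sigma$ is available to the oracle, and integration by parts gives
\[
\int\xi f_\sigma\,d\mu_0=\iint(2s-1)(2t-1)F\,ds\,dt=\iint s(1-s)\,t(1-t)\,\partial_s\partial_tF\,ds\,dt=:c_0.
\]
Here $c_0>0$, because $\partial_s\partial_tF=4\lambda(1-\lambda)e^{-2F}$.

For any rule, $\int\xi\widehat f\,d\mu_0=\sum\sigma_{\alpha\alpha'}\vartheta_{\alpha\alpha'}$, where the statistics $\vartheta_{\alpha\alpha'}=\int\upsilon^\sharp(\alpha)(\upsilon')^\sharp(\alpha')\widehat f\,d\mu_0$ are bounded by $m^{-2}$. The law of class $+1$ is at least $\mu_0/2$, so changing one sign of $\sigma$ changes $P_\sigma$ by at most $4\delta^2/m^2$ in $\chi^2$ divergence. By Pinsker's inequality, it changes the law of the sample by at most $2\delta\sqrt n/m$ in total variation. For uniform $\sigma$ this gives $\E[\sigma_{\alpha\alpha'}\vartheta_{\alpha\alpha'}]\le2\delta\sqrt n/m^3$. Summing,
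\[
\cM\ge\frac\delta2\Big(c_0-\frac{2\delta\sqrt n}m\Big).
\]
Take $\delta=\min\{\lambda,c_0m/(4\sqrt n)\}$ and recall that $m>d/4$.
\end{proof}

\subsection{A Family of Distributions with a Hidden Signal}

Theorems~\ref{thm:lower}(b) and~\ref{thm:plugin} use the same family. Let $m,Q,N$ be powers of two with
\begin{equation}\label{eq:range}
2m+3\le d,\qquad Q\ge2,\qquad Q\max\{Q,2m\}\le N\le m^2Q^2,
\end{equation}
and put $v=Q^2/N$. Let $I=\{1,\dots,m\}$ and $I'=\{m+1,\dots,2m\}$. Let $\mathbb A$ and $\mathbb L$ be the spaces of binary vectors with $Q$ and $N$ elements. Write $e=(1,0,\dots,0)\in\mathbb A$ and $\mathbb A_1=\{\alpha\in\mathbb A:\alpha\cdot e=1\}$. The next lemma is a randomized form of the classical finite-field construction of orthogonal arrays \citep{HSS}.

\begin{lemma}\label{lem:code}
There are linear maps $M_1,\dots,M_{2m}:\mathbb A\to\mathbb L$ with the following properties.
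\begin{enumerate}
\item[(i)] For $i\ne j$, the map $(\alpha,\alpha')\mapsto M_i\alpha+M_j\alpha'$ is injective.
\item[(ii)] If $\nu(\gamma)$ counts the tuples $(i,j,\alpha,\alpha')\in I\times I'\times\mathbb A_1^2$ with $M_i\alpha+M_j\alpha'=\gamma$, then $\sum_\gamma\nu(\gamma)^2\le m^4Q^4/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Embed $\mathbb A$ linearly in the field $\mathbb K$ with $N/Q$ elements, and identify $\mathbb L$ with $\mathbb A\times\mathbb K$. Draw $g_1,\dots,g_{2m}$ from $\mathbb K$ without replacement, and set $M_i\alpha=(\alpha,g_i\alpha)$. Property (i) holds because the $g_i$ are distinct.

If $|\mathbb K|=2$, there is only one tuple and (ii) is clear. Otherwise, note that the sum in (ii) counts ordered pairs of tuples with the same image. There are $m^2Q^2/4$ identical pairs. At most $m^4Q^3/8$ pairs have images with the same first component. For two distinct tuples, equality of the second components is a nontrivial linear equation in at most four of the $g_i$, so it has probability at most $1/(|\mathbb K|-3)\le4Q/N$. The expected sum is thus at most $m^2Q^2/4+m^4Q^4/(2N)\le m^4Q^4/N$.
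\end{proof}

\paragraph{The signal coordinates.}
Let $\psi\ge0$ be a smooth function supported in $[-\frac18,\frac98]$ whose integer translates sum to one. It equals one on $[\frac18,\frac78]$. Number the elements of $\mathbb A$ by $0,\dots,Q-1$, and for $b\in\mathbb A$ put $\psi_b(t)=\sum_{l\in\mathbb Z}\psi(Qt-b-lQ)$. These functions form a partition of unity on $[0,1]$, and each has integral $1/Q$.

Draw a latent variable $\omega=(\ell,s,s')$ uniformly from $\mathbb L\times\mathbb F_2\times\mathbb F_2$. Set
\[
b_i=M_i\trans\ell+se\quad(i\in I),\qquad b_j=M_j\trans\ell+s'e\quad(j\in I').
\]
Given $\omega$, draw $x_1,\dots,x_{2m}$ independently, with $x_i$ having density $Q\psi_{b_i}$. Denote this joint law by $\mathsf P_0$ and its expectation by $\E_0$. By Lemma~\ref{lem:code}(i), $(b_i,b_j)$ is uniform for all $i\neq j$. Hence $(x_i,x_j)$ is uniform on the square.

For $\sigma\in\{\pm1\}^{\mathbb L}$, define the signal $\xi=\sigma_\ell(-1)^{s+s'}$. Averaging over $s'$ or over $s$ gives
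\begin{equation}\label{eq:half}
\E_0[\xi\mid(x_i)_{i\in I}]=\E_0[\xi\mid(x_j)_{j\in I'}]=0.
\end{equation}
From now on $(i,j)$ ranges over $I\times I'$. Put $\bar\xi_{ij}(b,b')=\E_0[\xi\mid b_i=b,b_j=b']$, and let $\bar\xi_{\max}\le1$ be the largest absolute value of these numbers. By Bayes' rule and Fourier inversion on $\mathbb A^2$,
\begin{align}
u_{ij}:=\E_0[\xi\mid x_i,x_j]&=\sum_{b,b'}\bar\xi_{ij}(b,b')\,\psi_b(x_i)\psi_{b'}(x_j)\label{eq:u1}\\
&=\sum_{\alpha,\alpha'\in\mathbb A_1}\sigma^\sharp(M_i\alpha+M_j\alpha')\,\chi_\alpha(x_i)\chi_{\alpha'}(x_j),\label{eq:u2}
\end{align}
where $\sigma^\sharp(\gamma)=N^{-1}\sum_\ell\sigma_\ell(-1)^{\gamma\cdot\ell}$ and $\chi_\alpha=\sum_b(-1)^{\alpha\cdot b}\psi_b$. Note that $|\chi_\alpha|\le1$ and $\int\chi_\alpha^2\ge3/4$. At most two of the $\psi_b$ are nonzero at any point, so Eq.~\eqref{eq:u1} yields
\begin{equation}\label{eq:uholder}
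|u_{ij}|\le\bar\xi_{\max},\qquad\|u_{ij}\|_{C^\beta}\le CQ^\beta\bar\xi_{\max}.
\end{equation}
Define
\[
S_0(\x)=\frac1{m^2v}\sum_{i,j}u_{ij},\qquad G=\frac1{m^2v}\sum_{i,j}\|u_{ij}\|_{L^2}^2.
\]

\begin{lemma}\label{lem:random}
For uniform $\sigma$ we have $\E G\ge1/8$. For every $t>0$ and every fixed $\x$,
\[
\Pr(|S_0(\x)|>t)\le2e^{-t^2/2},\qquad\Pr(\bar\xi_{\max}>t\sqrt v)\le2m^2Q^2e^{-2t^2}.
\]
\end{lemma}

\begin{proof}
The variables $\sigma^\sharp(\gamma)$ are centered and uncorrelated, with variance $1/N$. By Eq.~\eqref{eq:u2} and Lemma~\ref{lem:code}(i), $\E\|u_{ij}\|_{L^2}^2\ge(Q/2)^2(3/4)^2/N\ge v/8$. Next, $S_0(\x)$ is a linear form in the signs $\sigma_\ell$. Its variance is at most $(m^2v)^{-2}N^{-1}\sum_\gamma\nu(\gamma)^2\le1$. Finally, each $\bar\xi_{ij}(b,b')$ is an average of $4/v$ independent signs. Both tail bounds now follow from Hoeffding's inequality.
\end{proof}

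\paragraph{The auxiliary coordinates.}
We add three coordinates $\z=(z_1,z_2,z_3)$. Fix a smooth function $\zeta$ supported in $(\frac12,1)$, with $|\zeta|\le1$, $\int\zeta=0$, and $\zeta=1$ on an interval $J$. Let
\[
q(\z)=2\cdot{\bf1}\{\text{an odd number of the }z_l\text{ lie in }[0,\tfrac12]\}\cdot\Big(1+\lambda\sum_{l=1}^3\zeta(z_l)\Big).
\]
Since $\zeta$ integrates to zero on each half of $[0,1]$, this is a density with bivariate marginals $1+\lambda\zeta(z_l)+\lambda\zeta(z_{l'})$ and univariate marginals $1+\lambda\zeta(z_l)$. Put $\cZ_0=[0,\frac12]\times J^2$ and $\cZ_1=J^3$, so that $q\ge2$ on $\cZ_0$ and $q=0$ on $\cZ_1$. The function
\[
g(\z)=1-2\ln(1+\lambda)+\sum_{l=1}^3\ln(1+\lambda\zeta(z_l))
\]
satisfies
\begin{equation}\label{eq:g}
0\le g\le1\ \text{ on }\{q>0\},\qquad g=1\ \text{ on }\cZ_0,\qquad g=1+\ln(1+\lambda)\ \text{ on }\cZ_1.
\end{equation}
Fix also smooth probability densities $q_0$ and $q_1$ supported in $\cZ_0$ and $\cZ_1$, not depending on $\lambda$.

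\paragraph{The distributions.}
Let $0<\kappa\le\delta\le1/2$ and $0\le\theta\le1$. Define the law $P_\sigma$ by its density with respect to $\mathsf P_0\otimes d\z$:
\begin{equation}\label{eq:family}
\begin{aligned}
y=-1:&\quad Z^{-1}q,\\
y=+1:&\quad Z^{-1}\big(q+\lambda\delta(\xi+\theta)\,q_0+\lambda(1-(\delta-\kappa)\xi)\,q_1\big).
\end{aligned}
\end{equation}
The normalizing constant is $Z=2+\lambda(1+\delta\theta)\in[2,3]$. We take $\lambda\|q_0\|_\infty\le2$, which makes the density nonnegative. The learner does not observe $\omega$.

Integrating out $\z$ shows that in class $+1$ the pair $(x_i,x_j)$ has density
\[
1+\kappa'u_{ij},\qquad\kappa':=\frac{\lambda\kappa}{Z-1}\in[\lambda\kappa/2,\lambda\kappa].
\]
In class $-1$ this pair is uniform. By Eq.~\eqref{eq:half}, no other univariate or bivariate marginal depends on $\sigma$, and each of them is within $C\lambda$ of the constant $1$ in $C^\beta$ norm. In view of Eq.~\eqref{eq:uholder}, for small enough $\lambda$,
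\begin{equation}\label{eq:member}
\kappa\,Q^\beta\,\bar\xi_{\max}\le1\quad\Longrightarrow\quad P_\sigma\in\cP.
\end{equation}

The constant score $1$ has risk $2/Z$. For any score $f$, the contributions of $q$ to $\E[y(1-f)]$ from the two classes cancel. As $y=+1$ on $\cZ_1$, we obtain
\begin{equation}\label{eq:linear}
R_\phi(f)\ge\E\big[(1-yf){\bf1}\{\z\notin\cZ_1\}\big]=\frac2Z+\frac{\lambda\delta}Z\,\E_0\int(\xi+\theta)(1-f)\,q_0\,d\z.
\end{equation}
Equality holds if $|f|\le1$ on $\{q>0\}$ and $f\ge1$ on $\cZ_1$. To bound the oracle risk, we use the following combination of true log-densities:
\[
S(\x)=\frac1{m^2v\kappa'}\sum_{i,j}\ln(1+\kappa'u_{ij}).
\]
For $|t|\le1/2$ we have $|\ln(1+t)-t|\le t^2$, and therefore
\begin{equation}\label{eq:S}
|S|\le2/v,\qquad|S-S_0|\le\kappa\,\bar\xi_{\max}^2/v,\qquad\E_0[\xi S]\ge G/2.
\end{equation}

\begin{lemma}\label{lem:oracle}
Let $B\ge3$, $\tau\ge1$ and $\epsilon=\frac\lambda4\min\{1/\tau,\,Bmv\kappa\}$. For every $\sigma$, under $P_\sigma$,
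\[
R_\phi(\w_\phi\trans T_o)\le\frac2Z-\frac{\lambda\delta\epsilon}Z\Big(\frac G2-2\theta\tau\Big)+3\,\E_0(|S|-\tau)_+.
\]
\end{lemma}

\begin{proof}
The score $f=g+\epsilon(S-\tau)$ has the form $\w\trans T_o$. It has weight $1$ on the three features $\ln p_{-1}(z_l)$, an intercept in $[0,1]$, and weight $\epsilon/(m^2v\kappa')$ on the $m^2$ features $\ln p_{+1}(x_i,x_j)$. Thus $\|\w\|_2^2\le4+B^2/4\le B^2$, and it suffices to bound $R_\phi(f)$.

Let $S^\circ$ be $S$ truncated to $[-\tau,\tau]$, and let $f^\circ=g+\epsilon(S^\circ-\tau)$. Then $g-\lambda/2\le f^\circ\le g$. By Eq.~\eqref{eq:g}, equality holds for $f^\circ$ in Eq.~\eqref{eq:linear}, and $1-f^\circ=\epsilon(\tau-S^\circ)$ on $\cZ_0$. Since $\E_0\xi=0$,
\[
R_\phi(f^\circ)\le\frac2Z+\frac{\lambda\delta\epsilon}Z\big(2\theta\tau-\E_0[\xi S^\circ]\big).
\]
By Eq.~\eqref{eq:S}, $\E_0[\xi S^\circ]\ge G/2-\E_0(|S|-\tau)_+$. The law of the signal coordinates under $P_\sigma$ is at most $2\mathsf P_0$, so $R_\phi(f)\le R_\phi(f^\circ)+2\epsilon\,\E_0(|S|-\tau)_+$. The claim follows since $\epsilon\le1$.
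\end{proof}

The last lemma describes what the data reveal about $\sigma$, even if the latent variables are disclosed.

\begin{lemma}\label{lem:post}
Let $\sigma$ be uniform. Suppose we observe $n$ draws from $P_\sigma$ together with their latent variables, either in full (set $\varrho=\delta$) or with $\z$ deleted (set $\varrho=\kappa$). Then the signs $\sigma_\ell$ are independent under the posterior, with means $\pi_\ell=\tanh W_\ell$. Given $\sigma$, each $W_\ell$ is a sum of $n$ i.i.d.\ terms bounded by $2\varrho$, and
\[
|\E[W_\ell\mid\sigma]|\le2n\varrho^2/N,\qquad\mathrm{Var}(W_\ell\mid\sigma)\le4n\varrho^2/N.
\]
\end{lemma}

\begin{proof}
Let $\bar P$ be the law of one observation, averaged over $\sigma$. By Eq.~\eqref{eq:family}, the law of one observation given $\sigma$ is $(1+\sigma_\ell\rho)\bar P$, where $\rho$ does not depend on $\sigma$ and $|\rho|\le\varrho$. Here $\rho$ is $(-1)^{s+s'}$ times a function of $(\z,y)$, or of $y$ alone if $\z$ is deleted. Under $\bar P$, the variable $\omega$ is uniform and independent of $(\z,y)$, so $\rho$ is symmetric and independent of $\ell$.

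The likelihood factorizes over $\ell$. This gives the posterior, with $W_\ell$ the sum of $\mathrm{artanh}\,\rho$ over the observations whose latent index is $\ell$. By symmetry, the contribution of one observation has mean $\sigma_\ell N^{-1}\E_{\bar P}[\rho\,\mathrm{artanh}\,\rho]$ and second moment $N^{-1}\E_{\bar P}[\mathrm{artanh}^2\rho]$. It remains to note that $|\mathrm{artanh}\,\rho|\le2\varrho$.
\end{proof}

\subsection{The Nonparametric Lower Bounds}

In both theorems we take $m$ to be the largest power of two with $2m+3\le d$. Since $d\ge5$, we have $m\ge d/10$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Put $\Lambda=\ln n$ and $n'=n/\Lambda$. By part (a), we may assume that $n$ is large and $d\le\sqrt{n'}$, and it suffices to prove that $\cM\ge c\min\{1,\Delta_*\}/\Lambda^2$.

Let $Q\in[2,\sqrt{n'}]$ be a power of two, to be chosen below. Let $N$ be the largest power of two not exceeding $\min\{m^2Q^2,n'\}$. Then Eq.~\eqref{eq:range} holds. For a small constant $c_1\le1/4$, set
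\[
\tau=4\sqrt\Lambda,\qquad\theta=\frac1{64\tau},\qquad\delta=\frac{c_1}\Lambda\sqrt{\frac Nn},\qquad\kappa=\min\Big\{\delta,\frac{Q^{-\beta}}{2\sqrt{v\Lambda}}\Big\}.
\]
Draw $\sigma$ uniformly, and call it good if $\bar\xi_{\max}\le2\sqrt{v\Lambda}$. By Lemma~\ref{lem:random}, this fails with probability at most $2n^{-6}$. For good $\sigma$, Eq.~\eqref{eq:member} gives $P_\sigma\in\cP$, and Eq.~\eqref{eq:S} gives $|S-S_0|\le4\delta\Lambda\le1$.

\emph{The oracle.} By Lemma~\ref{lem:random}, $\Pr(|S(\x)|>\tau)\le Cn^{-4}$ for each $\x$. Also $|S|\le2n$ always. Averaging Lemma~\ref{lem:oracle} over $\sigma$, with $\E G\ge1/8$ and $2\theta\tau=1/32$, gives
\begin{equation}\label{eq:or}
\E R_\phi(\w_\phi\trans T_o)\le\frac2Z-\frac{\lambda\delta\epsilon}{32Z}+Cn^{-3}.
\end{equation}

\emph{The learner.} Apply Lemma~\ref{lem:post} with $\varrho=\delta$. Given $\sigma$, the mean of $W_\ell$ is at most $2c_1^2\Lambda^{-2}\le\theta/2$ in absolute value, and its variance is at most $4c_1^2\Lambda^{-2}$. Its terms are bounded by $2c_1\Lambda^{-3/2}$, because $N\le n/\Lambda$. As $\theta=\Lambda^{-1/2}/256$, Bernstein's inequality gives
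\[
\Pr(|\pi_\ell|>\theta)\le\Pr(|W_\ell|>\theta)\le2e^{-c\Lambda/c_1}\le2n^{-3}
\]
for small enough $c_1$. Now take the posterior expectation of Eq.~\eqref{eq:linear} with $f=\widehat f$. This replaces $\xi$ by $\pm\pi_\ell$. Since $0\le1-\widehat f\le2$, we have $(\pm\pi_\ell+\theta)(1-\widehat f)\ge-2\cdot{\bf1}\{|\pi_\ell|>\theta\}$. Hence
\begin{equation}\label{eq:le}
\E R_\phi(\widehat f)\ge2/Z-Cn^{-3}.
\end{equation}

Subtract Eq.~\eqref{eq:or} from Eq.~\eqref{eq:le}. As $\cE(\widehat f)\le2$, the vectors $\sigma$ that are not good contribute at most $4n^{-6}$ to the average excess risk. Thus $\cM\ge c\,\delta\epsilon-Cn^{-3}$. Substituting $\sqrt v\,\delta=c_1Q/(\sqrt n\,\Lambda)$, we arrive at
\begin{equation}\label{eq:three}
\cM\ge c\min\bigg\{\frac{\sqrt{N/n}}{\Lambda^{3/2}},\ \frac{Bd\,Q^2}{n\Lambda^2},\ \frac{Bd\,Q^{1-\beta}}{\sqrt n\,\Lambda^{3/2}}\bigg\}-Cn^{-3}.
\end{equation}

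\emph{Choice of $Q$.} Let $Q_*=\max\{n^{1/(2\beta+2)},B^{1/\beta}\}$ if $\beta>1$, and $Q_*=\infty$ if $\beta\le1$. Take $Q$ to be the largest power of two not exceeding $\min\{Q_*,\sqrt{n'}\}$.

Suppose first that $Q_*\le\sqrt{n'}$. Then $\beta>1$, $Q\asymp Q_*$ and $\Delta_*=Bd\,Q_*^{1-\beta}/\sqrt n$. Since $Q_*^\beta\ge B$, we have $dQ_*/\sqrt n\ge\Delta_*$, and so $\sqrt{N/n}\ge c\min\{\Delta_*,\Lambda^{-1/2}\}$. Since $Q_*^{1+\beta}\ge\sqrt n$, we have $Bd\,Q_*^2/n\ge\Delta_*$. All three terms in Eq.~\eqref{eq:three} are therefore at least $c\min\{1,\Delta_*\}/\Lambda^2$.

Suppose next that $Q_*>\sqrt{n'}$. Then $Q^2\asymp N\asymp n'$, and the three terms are of orders
\[
\Lambda^{-2},\qquad Bd\,\Lambda^{-3},\qquad Bd\,(n')^{-\beta/2}\Lambda^{-2}.
\]
For large $n$ the second exceeds the third. If $\beta\le1$, the third is at least $\Delta_*\Lambda^{-2}$. If $\beta>1$ and $n$ is large, then $Q_*>\sqrt{n'}$ forces $B>(n')^{\beta/2}$, and the third is at least $\Lambda^{-2}$.

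In both cases the term $Cn^{-3}$ is negligible, because $\Delta_*\ge1/n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The lower bounds are Theorem~\ref{thm:lower}. The zero score gives $\cM\le1$, so for the upper bounds we may assume that $r_n<1$ and that $n$ is large. Then $d<\sqrt n$ and $\ln(1+B)\le C\ln n$. Apply the expectation bound of Theorem~\ref{thm:upper} with the estimates of Lemma~\ref{lem:pilot}. We have $\Delta(CU_*)\le C\Delta_*$ for $\beta\ne1$, with an extra factor $\ln n$ for $\beta=1$. For the last claim, note that $\Delta_*\le B_0d/\sqrt n$ when $\beta>1$ and $B\le B_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plugin}]
Let $K\ge1$ be a large constant, and let $Q$ be the least power of two with $Q\ge KU\sqrt n=K\Gamma n^{1/(2\beta+2)}$. Take
\[
N=Q^2,\qquad\delta=1/2,\qquad\theta=0,\qquad\kappa=Q^{-\beta}.
\]
Since $2m\le d\le Q$, Eq.~\eqref{eq:range} holds, with $v=1$. By Eq.~\eqref{eq:member}, every $P_\sigma$ belongs to $\cP$. We have $(2K\Gamma)^{-\beta}U_*\le\kappa\le U_*$, and $1\le n\kappa^2\le N$ for large $n$. Draw $\sigma$ uniformly.

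\emph{The oracle.} Apply Lemma~\ref{lem:oracle} with $\tau=2$. Its last term vanishes by Eq.~\eqref{eq:S}, and $\epsilon=\lambda Bm\kappa/4$ because $Bm\kappa\le Bd\,U_*/2\le1/2$. Since $G\le1$ and $\E G\ge1/8$, the event $G\ge1/16$ has probability at least $1/16$. On this event,
\begin{equation}\label{eq:or2}
R_\phi(\w_\phi\trans T_o)\le\frac2Z-\frac{\lambda\delta}Z\cdot\frac{\lambda Bm\kappa}{128}.
\end{equation}

\emph{The plug-in scores.} Insert $f=\w\trans\widehat T$ in Eq.~\eqref{eq:linear}. By Eq.~\eqref{eq:half}, only the $2m^2$ features $a=(y,i,j)$ with $(i,j)\in I\times I'$ contribute. With $a$ ranging over these, for all $\|\w\|_2\le B$,
\begin{equation}\label{eq:pl}
R_\phi(\w\trans\widehat T)\ge\frac2Z-\frac{\lambda\delta}Z\,B\Big(\sum_a\big(\E_0[\xi\widehat T_a]\big)^2\Big)^{1/2}.
\end{equation}
These features have $|T_a|\le2\kappa$. Hence $\|\widehat T_a\|_{L^2}\le C_1U$ on the event of Assumption~\ref{as:U}, where $C_1=2+2/p_{\min}$. Let $T'_a=\widehat T_a$ if this inequality holds, and $T'_a=0$ otherwise. As the estimates are marginal, $T'_a$ is determined by the data with $\z$ deleted.

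Write $\E_0[\xi T'_a]=N^{-1}\sum_\ell\sigma_\ell\vartheta_\ell$, where $\vartheta_\ell=\E_0[(-1)^{s+s'}T'_a\mid\ell]$. By Jensen's inequality, $N^{-1}\sum_\ell\vartheta_\ell^2\le C_1^2U^2$. We now use Lemma~\ref{lem:post} with $\varrho=\kappa$. The posterior second moment of $\E_0[\xi T'_a]$ is at most
\[
\Big(\frac1N\sum_\ell\pi_\ell\vartheta_\ell\Big)^2+\frac1{N^2}\sum_\ell\vartheta_\ell^2\le C_1^2U^2\Big(\frac1N\sum_\ell\pi_\ell^2+\frac1N\Big).
\]
Moreover, $\E\pi_\ell^2\le\E W_\ell^2\le8n\kappa^2/N$ and $1/N\le n\kappa^2/N$. Therefore
\[
\E\sum_a\big(\E_0[\xi T'_a]\big)^2\le18\,C_1^2m^2\kappa^2\,\frac{nU^2}{Q^2}\le\frac{18\,C_1^2m^2\kappa^2}{K^2}.
\]
For large $K$, Markov's inequality shows that the sum is at most $(\lambda m\kappa/256)^2$ with probability at least $63/64$.

With probability at least $\frac1{16}-\frac1{64}-\eta_0\ge\frac1{32}$, this bound, Eq.~\eqref{eq:or2} and the event of Assumption~\ref{as:U} all hold. Eq.~\eqref{eq:pl} then gives
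\[
\min_{\|\w\|_2\le B}\cE(\w\trans\widehat T)\ge\frac{\lambda\delta}Z\cdot\frac{\lambda Bm\kappa}{256}\ge c\,\Gamma^{-\beta}Bd\,U_*.
\]
This probability is an average over $\sigma$, so it is at least $1/32$ under some $P_\sigma$.
\end{proof}

\end{document}
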